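\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\widehat{\bm{\theta}}}
\newcommand{\wid}{\mathrm{width}}
\newcommand{\Balg}{\texttt{B-SlateGLinCB}}
\newcommand{\RSalg}{\texttt{RS-SlateGLinCB}}

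\title{A Short Regret Analysis for Batched Contextual Slate GLM Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit contextual slate bandits with generalized linear rewards, where a learner picks one $d$-dimensional item from each of $N$ sets and sees a single reward. Goyal, Midigeshi and Sinha state that, under a diversity assumption, their batched algorithm \Balg\ has regret $\tilde\cO(RSNd^{3/2}\sqrt{T\bar\mu})$, where $\bar\mu$ is the mean slope of the link function at the optimal slate. We give a short proof of this theorem, for the same algorithm and under the same assumption. The proof needs no confidence ellipsoid and no comparison of a design matrix with its block diagonal, and it allows the optimal slate to be eliminated. Its main step is a change of measure showing that the assumption forces the item sets to be thin, after which a crude Euclidean error bound suffices. We also show that the companion bound stated for the rarely-switching algorithm \RSalg\ is false against adaptive adversaries.
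\end{abstract}

\section{Introduction}

In a slate bandit problem, a learner repeatedly fills $N$ slots, each from its own pool of items, and receives one reward for the whole selection. The number of slates is exponential in $N$, so efficient algorithms treat the slots separately. When rewards follow a generalized linear model (GLM), one also wants the leading term of the regret to be free of the non-linearity parameter $\kappa$, which can be exponentially large.

Goyal, Midigeshi and Sinha \cite{gms} pursue both goals under limited adaptivity. Their first main result \cite[Theorem 3.1]{gms} is a $\kappa$-free regret bound for \Balg, an elimination algorithm with $\cO(\log\log T)$ batches. Their argument starts from a confidence ellipsoid for the whole parameter, compares the weighted design matrix with its block diagonal, and deduces that the optimal slate survives every elimination.

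The comparison is the most laborious part of that argument, and its proof has a gap (Remark \ref{rem:gap}). This paper shows that the theorem needs none of these three steps.

\subsection{Our Contributions}

First, in Section \ref{sec:batched}, we state the regret guarantee for \Balg\ in a form valid for every horizon (Theorem \ref{thm:main}). The proof, in Appendix \ref{app:batched}, rests on two observations. A mistaken elimination costs at most the width of the item set in the direction of the estimation error. The diversity assumption, in turn, forces the expected width in any unit direction to be of order $T^{-1/2}$. An estimation error of order $\kappa T^{-1/4}$ is therefore harmless, and what remains is the size of the exploration bonuses. The only results we import are the Kiefer--Wolfowitz theorem and Azuma's inequality for vectors.

Next, in Section \ref{sec:rs}, we explain why we do not also reprove the rarely-switching guarantee \cite[Theorem 4.1]{gms}: it fails against an adaptive adversary, already for $N=d=2$.

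\subsection{Related Work}

\textbf{Slate Bandits}: Early guarantees for slates are due to Kale, Reyzin and Schapire \cite{krs}. Goyal and Sinha \cite{gs} treat the contextual logistic problem, using a stronger form of the diversity assumption and the block-diagonal comparison mentioned above. The closest work is \cite{gms}, from which we take the model, the algorithm and the statement to be proved. We know of no other proof of that statement.

\textbf{Limited Adaptivity}: Batched elimination with G-optimal designs for stochastic contexts comes from Ruan, Yang and Zhou \cite{ryz}, as does the $d^2$ design bound behind Lemma \ref{lem:design}. Sawarni, Das, Barman and Sinha \cite{sdbs} carry it to GLMs. Our use of self-concordance follows them and Faury et al.\ \cite{faury}. Yu and Oh \cite{yuoh} obtain few parameter updates without computing optimal designs.

\textbf{Proof Techniques}: The change of measure in Lemma \ref{lem:measure} is the usual one from bandit lower bounds \cite{lr}, put here to work for an upper bound. Lemma \ref{lem:estimate} is the classical convexity proof of consistency \cite{fk}. The exchangeability argument in Lemma \ref{lem:design} follows Mourtada and Rosasco \cite[Lemma 2]{mr}. Lemma \ref{lem:sum} is an instance of the Gibbs variational inequality, in the spirit of the entropic proof of Chang's inequality \cite{imr}. Theorem \ref{thm:rs} uses Le Cam's two-point method \cite{ls}. The question of whether confidence sets need to be valid has recently been raised for LinUCB \cite{bajc}.

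\section{Notations and Problem Setup}

We work in the model of \cite{gms}. We write $\|\cdot\|$ for the Euclidean norm, $\|\z\|_{\bm A}^2=\z^\top\bm A\z$, and $\x^i\in\R^d$ for the $i$th block of $\x\in\R^{Nd}$. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Contextual Slate GLM Bandits}

There are $T\ge3$ rounds. In round $t$ the learner sees non-empty compact sets $\X_t^1,\dots,\X_t^N\subset\R^d$ of items of norm at most $N^{-1/2}$, and plays a slate $\x_t\in\X_t^1\times\dots\times\X_t^N$. In the batched setting, the sets $\X_t^i\sim\mathcal D^i$ are independent over $t$ and $i$. The reward $r_t$ has density $\exp(r\,\x_t^\top\bt^\star-\psi(\x_t^\top\bt^\star))$ with respect to a fixed measure on $[0,R]$, where $\bt^\star\in\Theta=\{\bt:\|\bt\|\le S\}$. Its mean is $\mu(\x_t^\top\bt^\star)$, where $\mu=\dot\psi$ is the link function. With $\x_{t,\star}$ an available slate maximizing $\x^\top\bt^\star$, we set
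\[
R(T)=\E\sum_{t=1}^T\big[\mu(\x_{t,\star}^\top\bt^\star)-\mu(\x_t^\top\bt^\star)\big],
\qquad
\bar\mu=\E\,\dot\mu(\x_{1,\star}^\top\bt^\star).
\]
Since $\dot\mu$ and $\ddot\mu$ are the second and third central moments of a variable in $[0,R]$, we have $L:=\sup\dot\mu\le R^2/4$ and $|\ddot\mu|\le R\dot\mu$. The latter integrates to
\begin{equation}\label{eq:sc}
\dot\mu(s)\le e^{R|s-s'|}\,\dot\mu(s')\qquad(s,s'\in\R).
\end{equation}
The learner knows a number $\kappa$ such that $\dot\mu(\x^\top\bt)\ge1/\kappa$ for all possible slates $\x$ and all $\bt\in\Theta$. In particular, $\dot\mu(0)\ge1/\kappa$. As in \cite{gms}, we take $R,S,\kappa\ge1$.

\subsection{Diversity Assumption}

\begin{assumption}[{\cite[Assumption 2.1]{gms}}]\label{ass}
Let $\cF_t=\sigma(\x_1,r_1,\dots,\x_t,r_t)$. There is $\rho>0$ such that, for all $t$ and $i$, almost surely,
\[
\E[\x_t^i\mid\cF_{t-1}]=\bm0,\qquad \E[\x_t^i\x_t^{i\top}\mid\cF_{t-1}]\succeq\rho\bm I.
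\]
\end{assumption}
Taking traces gives $Nd\le1/\rho$, which we use freely.

\subsection{GLM-MLE and G-Optimal Design}

The MLE of a batch is a minimizer of the convex loss $\sum_t[\psi(\x_t^\top\bt)-r_t\x_t^\top\bt]$, summed over that batch, followed by Euclidean projection onto $\Theta$. Ties, and the case where no minimizer exists, are settled by any fixed rule.

Let $\pi_G(\X)$ be a G-optimal design on a compact set $\X\subset\R^d$, computed within the span of $\X$. The Kiefer--Wolfowitz theorem \cite{kw} gives
\begin{equation}\label{eq:kw}
\z\z^\top\preceq d\;\E_{\y\sim\pi_G(\X)}[\y\y^\top]\qquad\text{for all }\z\in\X.
\end{equation}

\section{\Balg}\label{sec:batched}

We first recall Algorithm 1 of \cite{gms}, then state its regret guarantee, and close with some remarks.

\subsection{Algorithmic Description}

The horizon is cut into consecutive batches $\cT_0,\dots,\cT_M$ of lengths $n_0=\lfloor\sqrt T\rfloor$ and $n_m=\lfloor T^{1-2^{-m}}\rfloor$ for $m\ge1$, the last batch being truncated at round $T$. The $n_m$ are non-decreasing, $M=\cO(\log\log T)$, and
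\begin{equation}\label{eq:grid}
n_m/\sqrt{n_{m-1}}\le\sqrt{2T}\qquad(m\ge2).
\end{equation}
The algorithm has parameters $\gamma$ and $\lambda$, chosen in \cite{gms} of order $RS\sqrt{Nd\log(T/\delta)}$ and $NdR^2\log(T/\delta)$ for a failure level $\delta$. We need only $\gamma\ge1$ and $\lambda\ge R^2$.

\begin{algorithm}[ht]
\caption{\Balg\ \cite{gms}}\label{alg}
\begin{algorithmic}[1]
\FOR{$m=0,\dots,M$}
\STATE In each round $t\in\cT_m$, draw $\x_t^i\sim\pi_G(\X_t^{i,m})$ independently for each slot $i$, and play $\x_t$.
\STATE Let $\hbt_m$ be the MLE of batch $m$.
\STATE If $m=0$, set $\bm V^i=\lambda\bm I+\sum_{t\in\cT_0}\x_t^i\x_t^{i\top}$. Otherwise set $\bm H_m^i=\lambda\bm I+\sum_{t\in\cT_m}\omega_{t,m}\,\x_t^i\x_t^{i\top}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Elimination}: The bonuses are $B_0^i(\z)=2\sqrt\kappa\gamma\|\z\|_{(\bm V^i)^{-1}}$ and $B_l^i(\z)=2\gamma\|\z\|_{(\bm H_l^i)^{-1}}$ for $l\ge1$. Starting from $\X_t^{i,0}=\X_t^i$, each completed batch $l$ contributes one pass of elimination:
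\[
\X_t^{i,l+1}=\Big\{\z\in\X_t^{i,l}:\ (\y-\z)^\top\hbt_l^i\le B_l^i(\y)+B_l^i(\z)\ \text{ for all }\y\in\X_t^{i,l}\Big\}.
\]

\textbf{Weights}: For $m\ge1$, the scaling slate $\bm b_{t,m}$ and the weight $\omega_{t,m}$ are
\[
\bm b_{t,m}^i=\argmax_{\z\in\X_t^{i,m}}B_0^i(\z),\qquad
\omega_{t,m}=\dot\mu(\bm b_{t,m}^\top\hbt_0)\,\exp\Big(-\min\Big\{2S,\ 3\sum_iB_0^i(\bm b_{t,m}^i)\Big\}\Big).
\]
These depend only on the item sets of round $t$ and on the batches before $m$. We shall also use them for rounds $t$ that come after batch $m$.

\subsection{Regret Guarantee for \Balg}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, Algorithm \ref{alg} satisfies
\[
R(T)\le CM\gamma d\sqrt{\Lambda NT\bar\mu}+CRK^3T^{1/4},
\]
where $\Lambda=\min\{N,\ \bar\mu/\dot\mu(0)+\log T\}$ and $K=MR^2\kappa\gamma\rho^{-1}\sqrt{\log T}$. In particular, with the choice of $\gamma$ and the $\tilde\cO$ convention of \cite{gms},
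\[
R(T)=\tilde\cO\big(RSNd^{3/2}\sqrt{T\bar\mu}\big).
\]
\end{theorem}

The second display is \cite[Theorem 3.1]{gms}. The proof is in Appendix \ref{app:batched}.

\subsection{Additional Remarks}

\begin{remark}[What $\tilde\cO$ hides]
The proof in \cite[Theorem A.1]{gms} assumes a lower bound on $T$. Its $\tilde\cO$ absorbs a factor depending on the link and on $\rho$, and omits the terms $2R\sqrt T$ and $\tilde\cO(e^{3S}\sqrt\kappa\,T^{1/4})$. Here the only omitted term is the one of order $T^{1/4}$, and the absorbed factor is $\sqrt\Lambda$. It can be bounded through either the link or $\rho$, since $\Lambda\le L/\dot\mu(0)+\log T$ and $\Lambda\le1/(\rho d)$. For the logistic link $\Lambda\le1+\log T$, so the leading term hides only logarithms. We do not claim that our suppressed factors are smaller in every regime.
\end{remark}

\begin{remark}[The original argument]\label{rem:gap}
The block-diagonal comparison in \cite{gms} relies on Lemma D.1 of that paper. Its proof ends with the inequality $\alpha\rho t-(1-c)\rho t\ge c\rho t$, which requires $\alpha\ge1$, whereas the lemma is applied with $\alpha\le1/\kappa$. We use no lemma of \cite{gms}.
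\end{remark}

\begin{remark}[Strength of the assumption]
Our proof makes full use of the zero-mean condition, and shows that it is restrictive. By Lemma \ref{lem:thin}, the expected width of each item set is $\tilde\cO(T^{-1/2})$ when the other parameters are fixed. So fixed distributions $\mathcal D^i$ can satisfy Assumption \ref{ass} for arbitrarily large $T$ only if the sets are singletons. This limits the theorem, whichever proof is used.

The assumption does hold on instances with gaps of order $T^{-1/2}$. Take $d=1$ and $\X_t^i=\sigma_t^iN^{-1/2}\{1,1-\eta\}$, with independent uniform signs $\sigma_t^i$ and $\eta=1/(S\sqrt{\lambda+R^2T})$. Nothing is ever eliminated, $\x_t^i=\sigma_t^iN^{-1/2}$, and the assumption holds with $\rho=1/N$.
\end{remark}

\section{\RSalg}\label{sec:rs}

Call an algorithm \emph{slot-wise} if its choice in slot $i$ is a function of $\X_t^i$ and of the past slates and rewards. With any fixed rule for ties, \RSalg\ \cite[Algorithm 2]{gms} is slot-wise. We prove the following in Appendix \ref{app:rs}.

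\begin{theorem}\label{thm:rs}
Take logistic rewards, $N=d=2$, $S\ge1$ and $T\ge e^{S/4}$. For every slot-wise algorithm there are $\bt^\star\in\Theta$ and an adaptive adversary such that the two item sets are independent given the past, Assumption \ref{ass} holds with $\rho=1/8$, and
\[
R(T)\ge e^{S/8}\sqrt T/320.
\]
\end{theorem}

In this setting $\kappa=4e^S$ is admissible, and \cite[Theorems 4.1 and C.1]{gms} assert regret $\mathrm{poly}(S,\log T)\sqrt T$ for adversarial item sets once $T$ exceeds a polynomial in $\kappa$. Taking $T=\lceil e^{cS}\rceil$ for a large constant $c$ and letting $S\to\infty$ contradicts that bound. Theorem \ref{thm:rs} says nothing about oblivious adversaries.

\section{Conclusions}

The regret guarantee for \Balg\ follows from Euclidean consistency of the MLE, an exchangeability bound for G-optimal designs, and the thinness of the item sets. Since thinness is forced by the zero-mean condition, a natural next step is to find a milder hypothesis under which slot-wise elimination has $\kappa$-free regret.

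\appendix

\section{Regret Analysis for \Balg}\label{app:batched}

\subsection{Notations}

Put
\[
\ell=\log(4T^2),\qquad \varepsilon=16R\kappa\gamma\rho^{-1}\sqrt{\ell/n_0},
\]
so that $MR\varepsilon\le CKT^{-1/4}$. If $4MR\varepsilon>1$, then $R(T)\le RT(4MR\varepsilon)^3\le CRK^3T^{1/4}$ and Theorem \ref{thm:main} holds. For the rest of this appendix we therefore assume
\begin{equation}\label{eq:small}
4MR\varepsilon\le1.
\end{equation}
Then $n_0\ge64^2$, so more than one round remains after batch $1$. If the last batch has a single round, we discard it at a cost of $R$ and decrease $M$ by one. Thus $M\ge2$, $R\varepsilon\le1/8$, and every batch has at least two rounds.

A \emph{run} with parameters $\bt_0,\dots,\bt_M\in\Theta$ is the process obtained by drawing the rewards of batch $m$ with $\bt_m$ in place of $\bt^\star$. The algorithm and the $\mathcal D^i$ are unchanged. The \emph{true run} has $\bt_m=\bt^\star$ for all $m$.

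Let $\cH_m$ be generated by everything before batch $m$, including the item sets, and write $\E_m=\E[\,\cdot\mid\cH_m]$. Given $\cH_m$, the rounds of batch $m$ are i.i.d., and within a round the $N$ pairs $(\X_t^i,\x_t^i)$ are independent. When the round is fixed we drop the subscript $t$. Define
\begin{gather*}
u_l^i=2\max_{\z\in\X^{i,l}}B_l^i(\z),\qquad
\wid^i(\bv)=\max_{\y,\z\in\X^i}(\y-\z)^\top\bv,\\
h^i(\bv)=\E_{\X\sim\mathcal D^i}\max_{\z\in\X}\z^\top\bv,\qquad
D=\max_i\max_{\|\bv\|=1}h^i(\bv).
\end{gather*}
The number $D\ge0$ depends only on the $\mathcal D^i$, so it is the same in all runs. For a round of batch $m$ and an $\cH_m$-measurable $\bv$,
\begin{equation}\label{eq:width}
\E_m\,\wid^i(\bv)=h^i(\bv)+h^i(-\bv)\le2D\|\bv\|.
\end{equation}

\subsection{Regret Guarantee for \Balg}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider the true run and a round of batch $m$. Put
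\[
g^i=\max_{\z\in\X^i}(\z-\x^i)^\top\bt^{\star i},\qquad
g=\sum_ig^i=(\x_\star-\x)^\top\bt^\star,\qquad
w=\dot\mu(\x_\star^\top\bt^\star).
\]
Then $\E_mw=\bar\mu$, and Lemmas \ref{lem:measure} and \ref{lem:thin} give
\begin{equation}\label{eq:gap}
\E_mg=\sum_ih^i(\bt^{\star i})\le\sqrt N\,SD,\qquad
SD\le\frac{23\gamma d}{\sqrt{\dot\mu(0)\,n_l}}\quad\text{for all }l<M.
\end{equation}
So batches $0$ and $1$ cost at most $2n_0L\sqrt NSD\le CKT^{1/4}$.

Now let $m\ge2$. We work on the event $\cG_m$ of Lemma \ref{lem:estimate}. The complements of these events cost at most $R$ over the whole horizon.

\textbf{Linearization}: By Lemma \ref{lem:elim} with one pass and $c_0=1$, every slate $\y\in\prod_i\X^{i,1}$ satisfies
\[
0\le(\x_\star-\y)^\top\bt^\star\le\sum_iu_0^i+\frac2{\sqrt N}\sum_i\|\bt^{\star i}-\hbt_0^i\|\le3\varepsilon.
\]
Apply this to $\y=\x$ and to $\y=\bm b_{m-1}$. With \eqref{eq:sc} and Lemma \ref{lem:estimate}, we get
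\begin{equation}\label{eq:lin}
\mu(\x_\star^\top\bt^\star)-\mu(\x^\top\bt^\star)\le e^{3R\varepsilon}wg\le2wg,\qquad
w\le e^{5R\varepsilon}\omega_{m-1}\le2\omega_{m-1}.
\end{equation}
We split $g^i$ into $a^i=\min\{g^i,u_{m-1}^i\}$ and the excess $g^i-a^i$.

\textbf{The excess}: Lemma \ref{lem:elim} with all $c_l=1$ gives $g^i-a^i\le\sum_{l<m}\wid^i(\bt^{\star i}-\hbt_l^i)$. By \eqref{eq:width} and \eqref{eq:gap},
\[
\E_m\Big[w\sum_i(g^i-a^i)\Big]\le2LNMD\varepsilon\le\frac{CLNdM\gamma\sqrt\kappa\,\varepsilon}{\sqrt{n_{m-1}}}\le\frac{CK\varepsilon}{\sqrt{n_{m-1}}}.
\]
By \eqref{eq:grid}, the sum over all rounds is at most $CKM\varepsilon\sqrt T\le CK^2T^{1/4}$.

\textbf{The main term}: Let $Q=\sum_i\E_m[w(a^i)^2]$. By \eqref{eq:lin} and Lemma \ref{lem:design},
\[
\E[\mathbf 1_{\cG_m}Q]\le32N\gamma^2d^2/n_{m-1}.
\]
Given $\cH_m$, the $a^i$ are independent, because $a^i$ is a function of $(\X^i,\x^i)$. Cauchy--Schwarz gives the first bound below, and Lemma \ref{lem:sum} with \eqref{eq:gap} gives the second:
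\[
\E_m\Big[w\sum_ia^i\Big]\le\min\Big\{\sqrt{N\bar\mu Q},\ \ \bar\mu\sqrt NSD+\sqrt{2\bar\mu Q\log(L/\bar\mu)}\Big\}.
\]
Taking expectations, with Jensen's inequality and \eqref{eq:gap}, we obtain
\[
\E\Big[\mathbf 1_{\cG_m}w\sum_ia^i\Big]\le C\gamma d\sqrt{\frac{\Lambda'N\bar\mu}{n_{m-1}}},\qquad
\Lambda'=\min\Big\{N,\ \frac{\bar\mu}{\dot\mu(0)}+\log\frac L{\bar\mu}\Big\}.
\]
By \eqref{eq:grid}, the sum over all rounds is at most $CM\gamma d\sqrt{\Lambda'NT\bar\mu}$. If $T\bar\mu\ge L$, then $\Lambda'\le\Lambda$. Otherwise the sum is at most $CM\gamma dN\sqrt L\le CK$. Adding the contributions proves the theorem.
\end{proof}

\subsection{Supporting Lemmas for Theorem \ref{thm:main}}

\begin{lemma}[Diversity holds in every run]\label{lem:measure}
In every run and for every $t\in\cT_m$, almost surely $\E_m\x_t=\bm0$ and $\E[\x_t\x_t^\top\mid\cF_{t-1}]\succeq\rho\bm I$.
\end{lemma}
\begin{proof}
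Consider the law of everything observed before $r_t$. Its density with respect to the true run is the product of the likelihood ratios of $r_1,\dots,r_{t-1}$, which is positive and $\cF_{t-1}$-measurable. The two laws therefore have the same null sets and the same conditional law of $\x_t$ given $\cF_{t-1}$. Hence Assumption \ref{ass} holds in every run.

For two rounds $s<s'$ of batch $m$, the slates are i.i.d.\ given $\cH_m$, so
\[
\E\|\E_m\x_t\|^2=\E[\x_s^\top\x_{s'}]=\E\big[\x_s^\top\E[\x_{s'}\mid\cF_{s'-1}]\big]=0.
\]
Thus, given $\cH_m$ and $\cF_{t-1}$, the items of $\x_t$ are independent and centered. The off-diagonal blocks of $\E[\x_t\x_t^\top\mid\cF_{t-1}]$ vanish, and its diagonal blocks are at least $\rho\bm I$.
\end{proof}

\begin{lemma}[Crude estimation]\label{lem:estimate}
In every run and for $1\le m\le M$, there is an event $\cG_m\in\cH_m$ of probability at least $1-1/T$ on which $\|\hbt_l-\bt_l\|\le\varepsilon$ for all $l<m$ and, whatever the item sets,
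\[
\sum_iu_0^i\le\varepsilon/2,\qquad
\omega_l\ge e^{-2R\varepsilon}\dot\mu(\bm b_l^\top\bt_0)\quad(1\le l\le m).
\]
\end{lemma}
\begin{proof}
We use Azuma's inequality in Hilbert space \cite[Theorem 3.5]{pinelis}: a sum of $n$ martingale differences of norm at most $b$ has norm at most $b\sqrt{2n\ell}$, except with probability $2e^{-\ell}$. Apply it in batch $l$, with $n=n_l$, to two sequences. The first is $\x_t\x_t^\top-\E[\x_t\x_t^\top\mid\cF_{t-1}]$, with the Frobenius norm and $b=2$. The second is $(r_t-\mu(\x_t^\top\bt_l))\x_t$, with $b=R$.

Since $\varepsilon\le1$, we have $2\sqrt{2n\ell}\le\rho n/2$. By Lemma \ref{lem:measure}, except with probability $T^{-2}$,
\[
\sum_{t\in\cT_l}\x_t\x_t^\top\succeq\frac{\rho n}2\bm I,\qquad \|\nabla\mathcal L(\bt_l)\|\le R\sqrt{2n\ell},
\]
where $\mathcal L$ is the loss of the batch. Let $\cG_m$ be the event that this holds for all $l<m$.

By \eqref{eq:sc}, $\nabla^2\mathcal L\succeq\frac{\rho n}{4\kappa}\bm I$ on the ball of radius $\varepsilon$ about $\bt_l$. On the boundary of this ball,
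\[
\mathcal L(\bt)-\mathcal L(\bt_l)\ge\frac{\rho n\varepsilon^2}{8\kappa}-R\sqrt{2n\ell}\,\varepsilon>0.
\]
By convexity, the minimizer of $\mathcal L$ exists and lies in the ball. Projection onto $\Theta$ does not increase its distance from $\bt_l$.

Finally, $\bm V^i\succeq\frac{\rho n_0}2\bm I$ gives $\sum_iu_0^i\le4\gamma\sqrt{2\kappa N/(\rho n_0)}\le\varepsilon/2$. Hence $\omega_l\ge e^{-\varepsilon}\dot\mu(\bm b_l^\top\hbt_0)$, and \eqref{eq:sc} gives the last claim.
\end{proof}

\begin{lemma}[Cost of elimination]\label{lem:elim}
Let $m\ge1$, $\y\in\X^{i,m}$, $\bv\in\R^d$ and $c_0,\dots,c_{m-1}>0$. Then
\[
\max_{\z\in\X^i}(\z-\y)^\top\bv\le c_{m-1}u_{m-1}^i+\sum_{l<m}\wid^i(\bv-c_l\hbt_l^i).
\]
\end{lemma}
\begin{proof}
Let $\z_0$ attain the maximum and let $\z_m=\y$. For $0\le l<m-1$, let $\z_{l+1}$ maximize $\z^\top\hbt_l^i$ over $\X^{i,l}$. This item survives pass $l$, so $\z_l\in\X^{i,l}$ for every $l$. The quantity $(\z_l-\z_{l+1})^\top\hbt_l^i$ is then at most $0$ for $l<m-1$. For $l=m-1$ it is at most $u_{m-1}^i$, because $\y$ survives that pass. Now sum over $l<m$ the inequalities
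\[
(\z_l-\z_{l+1})^\top\bv\le c_l(\z_l-\z_{l+1})^\top\hbt_l^i+\wid^i(\bv-c_l\hbt_l^i).\qedhere
\]
\end{proof}

\begin{lemma}[Size of the bonuses]\label{lem:design}
In every run, for $1\le l<M$ and $t\in\cT_{l+1}$,
\[
\E[\omega_{t,l}(u_{t,l}^i)^2]\le16\gamma^2d^2/n_l.
\]
\end{lemma}
\begin{proof}
For $s\in\cT_l$, let $\y_s=\sqrt{\omega_{s,l}}\,\x_s^i$. Let $\y_t=\sqrt{\omega_{t,l}}\,\z$, where $\z$ is a fresh draw from $\pi_G(\X_t^{i,l})$. Given $\cH_l$, these $n_l+1$ vectors are i.i.d. Put
\[
\bm A=\frac\lambda2\bm I+\sum_{s\in\cT_l\cup\{t\}}\y_s\y_s^\top.
\]
Since $\|\y_t\|^2\le L\le\lambda/2$, we have $\bm A\preceq\bm H_l^i$. By \eqref{eq:kw} and then by symmetry,
\[
\E\Big[\omega_{t,l}\max_{\z\in\X_t^{i,l}}\|\z\|^2_{(\bm H_l^i)^{-1}}\Big]
\le d\,\E\|\y_t\|^2_{(\bm H_l^i)^{-1}}
\le d\,\E\|\y_t\|^2_{\bm A^{-1}}
=\frac d{n_l+1}\E\,\mathrm{tr}\Big(\bm A^{-1}\sum_s\y_s\y_s^\top\Big)
\le\frac{d^2}{n_l}.
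\]
Multiplying by $16\gamma^2$ gives the claim.
\end{proof}

\begin{lemma}[The item sets are thin]\label{lem:thin}
Under \eqref{eq:small}, $SD\le23\gamma d/\sqrt{\dot\mu(0)\,n_{M-1}}$.
\end{lemma}
\begin{proof}
Choose $i$ and a unit vector $\bv$ with $h^i(\bv)=D$. Let $\tilde\bv\in\R^{Nd}$ have $\bv$ in block $i$ and zeros elsewhere. Consider the run with
\[
\bt_0=\tilde\bv/R,\qquad \bt_1=\dots=\bt_M=S\tilde\bv.
\]
Fix a round of batch $M$ and work on $\cG_M$. With $c_0=R$ and $c_l=1/S$ for $l\ge1$, we have $\|\bv-c_l\hbt_l^i\|\le R\varepsilon$ for all $l<M$. Lemmas \ref{lem:measure} and \ref{lem:elim}, followed by \eqref{eq:width} and \eqref{eq:small}, give
\[
D=\E_M\max_{\z\in\X^i}(\z-\x^i)^\top\bv
\le\frac{\E_Mu_{M-1}^i}S+2MR\varepsilon D
\le\frac{\E_Mu_{M-1}^i}S+\frac D2.
\]
Hence $\E_Mu_{M-1}^i\ge SD/2$. Also $|\bm b_{M-1}^\top\bt_0|\le1/R$, so Lemma \ref{lem:estimate} and \eqref{eq:sc} give $\omega_{M-1}\ge e^{-5/4}\dot\mu(0)\ge\dot\mu(0)/4$. Since $\P(\cG_M)\ge1/2$, Jensen's inequality and Lemma \ref{lem:design} yield
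\[
\frac12\cdot\frac{\dot\mu(0)}4\Big(\frac{SD}2\Big)^2\le\E[\omega_{M-1}(u_{M-1}^i)^2]\le\frac{16\gamma^2d^2}{n_{M-1}}.\qedhere
\]
\end{proof}

\begin{lemma}[Summing over independent slots]\label{lem:sum}
Let $a^1,\dots,a^N\ge0$ be bounded and independent. Let $w\in[0,L]$ be any random variable with mean $\bar\mu>0$, and put $Q=\sum_i\E[w(a^i)^2]$. Then
\[
\E\Big[w\sum_ia^i\Big]\le\bar\mu\sum_i\E a^i+\sqrt{2\bar\mu Q\log(L/\bar\mu)}.
\]
\end{lemma}
\begin{proof}
Write $\E'[\,\cdot\,]=\E[w\,\cdot\,]/\bar\mu$ and let $s>0$. Using $x-x^2/2\le\log(1+x)$ for $x\ge0$, then Jensen's inequality with $w\le L$, and then independence,
\[
s\,\E'\sum_ia^i-\frac{s^2Q}{2\bar\mu}
\le\E'\log\prod_i(1+sa^i)
\le\log\Big(\frac L{\bar\mu}\,\E\prod_i(1+sa^i)\Big)
\le\log\frac L{\bar\mu}+s\sum_i\E a^i.
\]
Multiply by $\bar\mu/s$ and optimize over $s$.
\end{proof}

\section{Regret Lower Bound for \RSalg}\label{app:rs}

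\begin{proof}[Proof of Theorem \ref{thm:rs}]
Let $\mathcal A=\{(1/2,0),(-1/2,0)\}$. Define the $\cF_{t-1}$-measurable sign $\alpha_t$ so that the algorithm would pick $(\alpha_t/2,0)$ if offered $\mathcal A$ in slot $1$ of round $t$. The adversary draws $\bm\xi^1,\bm\xi^2$ independently. Each equals $(\alpha_t/2,0)$ with probability $1/2$, and each of $(-\alpha_t/2,\pm1/2)$ with probability $1/4$. Slot $i$ is offered $\{\bm\xi^i\}$, except that slot $1$ is offered $\mathcal A$ when $\bm\xi^1=(\alpha_t/2,0)$.

The algorithm thus always plays $(\bm\xi^1,\bm\xi^2)$. Each item has conditional mean zero and second moment $\mathrm{diag}(1/4,1/8)$, so Assumption \ref{ass} holds with $\rho=1/8$.

Let $\eta=e^{S/8}/(4\sqrt T)\le1/4$, and let $\P_\pm$ be the laws of the process under
\[
\bt_\pm=(\pm\eta,\ S/2,\ \mp\eta,\ S/2)\in\Theta.
\]
If the two played items have the same first coordinate, then $\x_t^\top\bt_+=\x_t^\top\bt_-$. Otherwise these two numbers are $s-\eta$ and $s+\eta$ in some order, with $|s|=S/4$. The Kullback--Leibler divergence between the two reward laws is a Bregman divergence of $\psi$, and $\ddot\psi(x)=\dot\mu(x)\le e^{-|x|}$. It is therefore at most $\frac12(2\eta)^2e^{\eta-S/4}\le3/(16T)$. By the chain rule and Pinsker's inequality, $\P_+$ and $\P_-$ are within $1/2$ in total variation. Hence
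\[
\P_+(\alpha_t=-1)+\P_-(\alpha_t=1)\ge1/2\qquad\text{for every }t.
\]

With conditional probability $1/4$, both slots draw $(\alpha_t/2,0)$, and then $\x_t^\top\bt_\pm=0$. The other item of $\mathcal A$ would have given the value $\eta$ under $\bt_+$ if $\alpha_t=-1$, and under $\bt_-$ if $\alpha_t=1$. Since $\mu(\eta)-\mu(0)\ge\eta/5$, the regrets under $\bt_+$ and $\bt_-$ sum to at least $\eta T/40$. One of them is at least $\eta T/80=e^{S/8}\sqrt T/320$.
\end{proof}

\end{document}
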